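# ATTAINING THE RADIAL BUDGET WITH NARROW BANDS AND ONE STARTING RADIUS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A band query returns the fixed energy denoisers of a distribution on $\{-1,1\}^d$ at up to $2b+1$ neighboring radii. The radial budget lower bound says that sampling needs about $d/(b+1)$ such requests. It leaves open whether bands save any requests on general targets. The obstacle is that a band omits the posterior weights of its shells, and its entries on light shells can be arbitrary. We give a sampler for every target that has total variation error $1/d$ and uses $\widetilde O(d/(b+1)+d^{3/4+\alpha})$ requests and $\widetilde O(d)$ evaluations in expectation. It needs denoising accuracy $d^{-O(1/\alpha)}$ and one starting radius, the distance from a uniform point to an independent target sample. Some information of this kind is necessary, and the lower bound survives it. Under these assumptions the request complexity is $d/(b+1)$, up to logarithmic factors, for all $b\le d^{1/4-\alpha}$.

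## 1 INTRODUCTION

The cost of a diffusion sampler is usually measured by its calls to a denoiser. A model that answers at several noise levels in one call might lower this cost. Anonymous (2026) formalized this possibility on the hypercube, where noise flips exactly $k$ coordinates and a request covers a band of radii of half width $b$. That work proves that polynomially accurate denoisers require $\Omega(d/(b+\log d))$ requests.

Is this the true cost? The obvious sampler removes one error per evaluation. It gains nothing from a band, because it moves after every answer and all entries of a band concern the same point. To attain the bound, a sampler must turn answers about $b$ radii at one point into progress along $b$ different points.

One might combine the band into the score of independent bit flip noise. This needs the posterior weights of the shells, which the band omits. For a target with two atoms, even the full band says nothing about their weights unless the query point is equidistant from both. Approximation adds a second difficulty. An empty shell may return any vector, so a sampler that loses track of its radius may follow a false answer.

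We show that the bound can nevertheless be attained. Our results assume sufficiently small inverse polynomial error and one starting radius.

- **Fewer requests for every target.** The expected number of requests is $\widetilde O(d/(b+1)+d^{3/4+\alpha})$. The target needs no smoothness or structure, and the output approximates the unsmoothed target (Theorem 2).
- **A matching law.** For $b\le d^{1/4-\alpha}$, the optimal request count is $d/(b+1)$ up to logarithmic factors. The same sampler nearly attains the lower bounds on evaluations and on the radial budget (Corollary 3).
- **The role of the starting radius.** Shell denoisers alone do not determine the target. If one parity probability is known, a starting radius costs $O(d\log d)$ evaluations (Proposition 4).

The sampler routes probability through a network. Most of the motion uses frozen flip rates and needs no queries. During this motion the sampler does not know its radius. Our main step is to recover the radius with the correct law, using only weights of shells that are close together or joined by shells of similar weight.

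## 2 MODEL AND COST

Let $\nu$ be any distribution on $\{-1,1\}^d$ and let $Y\sim\nu$. Write $H_k(x)$ for the Hamming shell of radius $k$ around $x$, and set
$$N(x,k)=\nu(H_k(x)),\qquad m_k(x)=\mathbb E[Y\mid Y\in H_k(x)].$$
On an empty shell put $m_k(x)=(1-2k/d)x$. Flipping $k$ random coordinates of $Y$ gives the channel law $N(\cdot,k)/\binom dk$.

**Definition 1.** Fixed response functions $\widehat m_0,\dots,\widehat m_d$ are *$\varepsilon$ accurate* if $\mathbb E\|\widehat m_k(X)-m_k(X)\|_2^2\le\varepsilon^2d$ for every $k$, where $X$ has the channel law of radius $k$.

This is the criterion of Anonymous (2026) at moment order two, and every higher order implies it. A request $(x,k_0,b)$ returns $\widehat m_k(x)$ for all $|k-k_0|\le b$. We write $Q$ for the number of requests and $R$ for the number of returned vectors. Other computation is free.

A *starting pair* is one draw of $(X,\mathrm{Ham}(X,Y))$ with $X$ uniform and independent of $Y$. It plays the role of the pure noise initialization of a diffusion sampler. Only its second entry, the starting radius, depends on the target.

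## 3 UPPER BOUNDS FOR ADAPTIVE BAND QUERIES

**Theorem 2 (Band sampler).** *There are absolute constants $C,d_0$ with the following property. Let $d\ge d_0$, $1/\log_2d\le\alpha\le1/4$, and $0\le b\le d$. There is a sampler that takes one starting pair and makes requests of half width at most $b$. For every target $\nu$ and every $\varepsilon$ accurate response family with $\varepsilon\le d^{-C/\alpha}$, its output is within total variation $1/d$ of $\nu$, and*
$$\mathbb EQ\le\Big(\frac d{b+1}+d^{3/4+\alpha}\Big)\log^Cd,\qquad \mathbb ER\le d\log^Cd .$$

The smallest allowed $\alpha$ gives $\widetilde O(d/(b+1)+d^{3/4})$ requests at accuracy $e^{-O(\log^2d)}$.

**Corollary 3 (The fixed width law is tight).** *Fix $0<\alpha<1/4$ and $a_0\ge C/\alpha$. Let $\varepsilon=d^{-a_0}$ and $b\le d^{1/4-\alpha}$. Given a starting pair, the least cap on requests of half width at most $b$ that permits error $0.1$ on all targets is $\widetilde\Theta(d/(b+1))$. It is attained with $\widetilde O(d)$ evaluations and radial budget $\sum_t(b_t+O(\log d))=\widetilde O(d)$.*

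*Proof.* Stop the sampler of Theorem 2 when $Q$ or $R$ exceeds $100$ times its bound. The radial budget is at most $R+O(Q\log d)$.

Corollary 4 of Anonymous (2026) supplies the converse. For every cap $1\le Q_\star\le c\,d/(b+\log d)$, it gives a random target and $\varepsilon$ accurate responses on which each sampler with $Q_\star$ requests has error at least $0.9$ with probability at least $0.9$. The target is the empirical measure of $n=e^{\Omega(d)}$ independent uniform points. For this target, replace the starting radius by an independent $\mathrm{Bin}(d,1/2)$ variable. By the binomial variance formula and Cauchy–Schwarz, the law of the starting pair changes by at most $\sqrt{(d+1)/n}$ in expected total variation. Hence the lower bound also holds with a starting pair. □

**Proposition 4 (The starting pair).** *Without side information, no sampler has error at most $0.4$ on all targets, even with exact responses. If $\nu\{\prod_iY_i=1\}$ is known and $\varepsilon\le d^{-4}$, then for large $d$ a starting pair can be drawn to error $1/d$ with $O(d\log d)$ evaluations.*

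Appendix G gives the proof.

## 4 WHY ONE BAND PAYS FOR MANY FLIPS

### 4.1 From shell means to an exact current

Let $x^i$ be $x$ with coordinate $i$ flipped. The probability that $Y_i\ne x_i$ given $Y\in H_k(x)$ is $e_i(x,k)=(1-x_im_k(x)_i)/2$. We have $\sum_ie_i(x,k)=k$. Counting the same words in two ways gives
$$N(x,k)\,e_i(x,k)=N(x^i,k-1)\,\big(1-e_i(x^i,k-1)\big).\tag{1}$$
Define $\widehat e$ from $\widehat m$ in the same way and project it onto $\{e\in[0,1]^d:\sum e_i=k\}$. The projection does not increase its Euclidean error.

Start from $X_0=Y$, flip each coordinate at rate one, and put $K_t=\mathrm{Ham}(X_t,Y)$. Set
$$\theta=e^{-2t},\qquad\delta=\frac{1-\theta}2,\qquad\ell=\frac\delta{1-\delta},\qquad\beta=\frac\theta\delta .$$
The law of $(X_t,K_t)$ is $P_t(x,k)=\delta^k(1-\delta)^{d-k}N(x,k)$. As $t$ decreases, this law is maintained by correcting each error at rate $\beta$. Thus the current
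$$\beta P_t(x,k)e_i(x,k)\quad\text{from }(x,k)\text{ to }(x^i,k-1)\tag{2}$$
has net inflow $-\partial_tP_t$. Any other current with this net inflow produces the same marginals. We construct one that is cheaper to follow.

Define
$$v_i(x,k)=\ell(1-e_i(x,k))+e_i(x,k)/\ell,\qquad\text{so that}\qquad\beta e_i=(1-\delta)(v_i-\ell).\tag{3}$$
The analysis also uses $e_i(x)$ and $v_i(x)$, the averages over $K_t$ given $X_t=x$. The second equals $\mathbb P(X_t=x^i)/\mathbb P(X_t=x)$.

For a large absolute constant $A$, the parameters are
$$B=\lceil d^{1/4}\rceil,\quad h=B^{-2},\quad\sigma=d^\alpha,\quad\Lambda=A\log d,\quad L=\lceil A/\alpha\rceil .$$
Time runs from $t_1=3\log d$ down to the time $t_0$ at which $\delta=1/B$. For $r\ge1$, let $\phi_r$ be the law on $\mathbb Z$ proportional to $1/\cosh(z/r)$.

### 4.2 Frozen rates on a random block

Fix $t$ and a state $(x,k)$. Put each coordinate independently in $T$ with probability $h$, in $T'$ with probability $h$, and otherwise in neither. Let $U=T\cup T'$. Obtain $\tilde x$ from $x$ by resampling the coordinates in $U$ uniformly. This is extra noise of duration $\tau$, where $e^{-2\tau}=1-2h$. Draw an integer $c$ with probability $\phi_B(k-c)$.

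We call $(T,T',\tilde x,c,x_{T^c})$ a *fiber*. Inside a fiber only $x_T$ and $k$ change, and a state has mass
$$M(x,k)=P_t(x,k)\phi_B(k-c).$$
Put $\chi_\pm=\phi_B(k\pm1-c)/\phi_B(k-c)$. The fiber's share of (2) is the current $\beta Me_i$ for $i\in T$. By (1), its net inflow is $Ma$, where
$$a(x,k)=\beta\sum_{i\in T}\big[\ell\chi_+(1-e_i)-e_i\big].\tag{4}$$
Averaging these currents over fibers gives $h$ times (2).

We select frozen rates by validation on $T'$. For each radius $j$, let $\rho_i^j$ be the law on $\{\pm1\}$ whose odds $\rho_i^j(-\tilde x_i)/\rho_i^j(\tilde x_i)$ are given by (3), evaluated at time $t+\tau$ with $\widehat e_i(\tilde x,j)$. Request all $j$ within $2\Lambda B$ of $c+\theta|U|/2$. Among these, let $\rho$ maximize $\prod_{i\in T'}\rho_i^j(x_i)$. Define
$$u_i(z)=(1-\delta)\Big(\frac{\rho_i(-z)}{\rho_i(z)}-\ell\Big)\in[0,\beta],$$
$$W=\Big(\frac{1-\delta}\theta\sum_{i\in T'}\big[(1-\delta)u_i(x_i)-\delta u_i(-x_i)\big]\Big)_+,\quad G=\frac{\Lambda^2}\delta\big(B+\sqrt W\big),\quad r=\sqrt{1+W/G}.$$
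All of these are constant on the fiber. The number $W$ estimates how often the rates $u_i$ flip a correct coordinate.

### 4.3 Moving without knowing the radius

The *lane* is a Markov process on states $(x,k,s,q)$ with $s\in\mathbb Z$ and $q\ge0$. Its intended occupation measure is
$$\Pi=M(x,k)\,\phi_r(s)\,(1-1/\sigma)\sigma^{-q}.$$
Put $I(x,k)=\chi_-\ell^{-1}\sum_{i\in T}u_i(-x_i)e_i(x,k)$. The lane has three transitions.

1. **Flip.** Coordinate $i\in T$ flips at rate $u_i(x_i)$. With probability $e_i(x,k)$ the flip is good and $k$ decreases by one. Otherwise it is bad, and each of $k,s,q$ increases by one.
2. **Drift.** The offset $s$ decreases by one at rate $W$.
3. **Service.** If $q>0$, then $q$ decreases by one at rate $\sigma I(x,k)\phi_r(s-1)/\phi_r(s)$.

Every flip, good or bad, lowers both $k-2s$ and $k-2q$ by one. The sampler can therefore update these two labels without a query. The first locates $k$ within about $r$ shells and the second within about $L$ shells.

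By (1), bad flips enter $(x,k)$ with total flow $MI$. At each lane state, the service outflow equals the inflow of bad flips. The service inflow from $q+1$ is $\Pi I\phi_r(s-1)/\phi_r(s)$. The net inflow is therefore $\Pi g$, where
$$g=g_0+I\Big(\frac{\phi_r(s-1)}{\phi_r(s)}-1\Big)+W\Big(\frac{\phi_r(s+1)}{\phi_r(s)}-1\Big),\tag{5}$$
$$g_0=I+\ell\chi_+\sum_{i\in T}u_i(-x_i)(1-e_i)-\sum_{i\in T}u_i(x_i).$$
Averaging $g$ over $s$ gives $g_0$. Lemma 9 shows that, outside a set of tiny mass, $|g|\le6G$ and the service rate is at most $3\sigma(W+G)$. We implement services and exits with two Poisson clocks.

- A **fine check** occurs at rate $3\sigma(W+G)$. Resample the state from $\Pi$ given $(x,k-2s,k-2q)$. Then perform a service with probability equal to its rate divided by $3\sigma(W+G)$.
- A **coarse check** occurs at rate $6G$. Resample the state from $\Pi$ given $(x,k-2s)$. Then exit the lane with probability $g_+/(6G)$.

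The resampling steps preserve $\Pi$ and leave (5) unchanged. If a rate exceeds its clock bound, the ideal process carries the excess along a direct edge, which the sampler omits.

### 4.4 From the lane to the exact current

Add a vertex $(x,k)$, called a *hub*, for each point of the fiber and each integer $k$. We set $M=0$ outside $0\le k\le d$. The remaining flows are as follows.

| Edge | Flow |
|---|---|
| lane state to its hub | $\Pi g_+$ |
| hub to lane state | $\Pi g_-$ |
| *slide* from $(x,k)$ to $(x,k-2)$ | $MI$ |
| *correction* from $(x,k)$ to $(x^i,k-1)$, $i\in T$ | $M(\beta e_i-u_i(x_i))$, reversed if negative |
| source at $(x,k)$ | $Ma_-$ |
| sink at $(x,k)$ | $Ma_+$ |

Flow is conserved at lane states by (5). The lane delivers $Mg_0$ to each hub, which is the net inflow of the good and bad flips. Slides move the endpoint of every bad flip down by two. The lane and slides together therefore have the net inflow of the current $Mu_i$ from $(x,k)$ to $(x^i,k-1)$. Corrections change this current to $\beta Me_i$, whose net inflow is $Ma$. So flow is also conserved at hubs.

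The *ideal process* runs backward in $t$. At rate $1/h$ times $a_-$, averaged over the fiber, it starts a walk in the network. The walk leaves each vertex in proportion to the outgoing flows, with $t$ held fixed. The sink it reaches is the new state. Lemma 5 shows that this process has marginals $P_t$.

To start walks, the sampler uses a clock of rate $G_0/h$, where $G_0=\Lambda^2B/\delta$. At each ring it draws a fiber, evaluates $\widehat e(x,k)$, and starts a walk with probability $\min(1,\widehat a_-/G_0)$.

### 4.5 From flows to requests

A coordinate $i$ *links* radii $j<j'$ at $x$ if $1-\widehat e_i(x,j)\ge d^{-2}$ and $\widehat e_i(x,j')\ge d^{-2}$. A *read* at $x$ draws a probe $i\in T$ with probability proportional to
$$\omega_i=u_i(x_i)\big(1-u_i(x_i)/\beta\big),$$
or takes any coordinate if these all vanish. It then requests all radii within $2\Lambda B$ of $c$, at both $x$ and $x^i$. If the probe links $j$ and $j+2$, the read determines the ratio of their weights. Otherwise three single evaluations do (Lemma 6).

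The sampler makes a read at the start of each walk, after each correction, and at each coarse check. It then acts as follows.

**At a hub.** By (1), all outgoing flows at $(x,k)$ are determined, up to a common factor, by the means and relative weights of shells $k$ and $k+2$ at $x$.

**On the lane.** The pair $(x,k-2s)$ evolves on its own, so the sampler runs it to the next coarse check without queries. There it computes all adjacent ratios in the window $|s|\le\Lambda r$. If the implied values of $P_t$ lie within a factor four of each other, it performs the check at once. The resampling erases the effect of all earlier fine checks, so these are skipped.

If the test fails, the sampler goes back and performs the fine checks along the same path. Each uses the $L+1$ shells with $0\le q\le L$. It then performs one more such resampling at the coarse check, which gives it the radius, and makes the exit decision.

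In the failing case, the resampling at the coarse check is thus conditional on both labels. We give the ideal process the same rule. The choice of rule depends only on $(x,k-2s)$, the fiber, and the independent probe, and both rules preserve $\Pi$ given these data. All flows of Section 4.4 are unchanged.

At time $t_0$ the sampler finishes by descent: while $k>0$, it flips coordinate $i$ with probability $\widehat e_i(x,k)/k$ and lowers $k$.

## 5 RELATED WORK

Xun & Price (2026) proved a $\widetilde\Omega(\sqrt d)$ lower bound for Gaussian scores by hiding the rate of a random codebook. Anonymous (2026) introduced band queries and proved the lower bounds that we match. We know of no earlier sampler in that model with $o(d)$ requests on arbitrary targets.

Chen et al. (2026) and Wang & Zhang (2026) attain $\widetilde O(\sqrt d)$ queries with accurate Gaussian scores. They also replace the reverse process by another with the same marginals. Their methods follow a smooth flow with little injected noise, and they use the full score. For uniform discrete diffusion, Chen & Ying (2024) give a nearly linear bound. Chen & Wang (2026) give bounds in terms of dual total correlation, and $\widetilde O(\sqrt d)$ for random codebooks. In all these models the oracle has already combined the radii with their posterior weights.

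Several of our tools are classical. Switching between simple motions according to their imbalance underlies lifted and event chain Monte Carlo (Diaconis et al., 2000; Michel et al., 2014). Our clocks use thinning (Lewis & Shedler, 1979), and the variable $q$ behaves like a stationary single server queue. The validation step uses the Hellinger argument of Barron & Cover (1991). Telescoping conditional entropies across noise levels appears in Chen & Wang (2026) and Dmitriev et al. (2026).

## 6 CONCLUSION

Given a starting pair and accuracy $d^{-O(1/\alpha)}$, bands of half width up to $d^{1/4-\alpha}$ save as many requests as the radial budget permits, up to logarithmic factors. This holds for every target, although the bands omit their weights. We have not determined the request complexity for wider bands. We also do not know whether a starting pair can be produced from the parity probability with $o(d)$ requests.

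## REFERENCES

Anonymous. Beyond query count: A radial budget for sampling. Manuscript under review for ICLR 2027, 2026.

A. Barron and T. Cover. Minimum complexity density estimation. *IEEE Trans. Inform. Theory*, 37, 1991.

P. Brémaud. *Point Processes and Queues*. Springer, 1981.

F. Chen, S. Chen, S. Chewi, J. Lu, L. Wang, and M. S. Zhang. Settling the query complexity of diffusion model sampling. arXiv:2612.31494, 2026.

H. Chen and L. Ying. Convergence analysis of discrete diffusion model: Exact implementation through uniformization. arXiv:2402.08095, 2024.

S. Chen and L. Wang. Parallelism, critical windows, and separations among diffusion language models. arXiv:2609.20539, 2026.

P. Diaconis, S. Holmes, and R. Neal. Analysis of a nonreversible Markov chain sampler. *Ann. Appl. Probab.*, 10, 2000.

D. Dmitriev, Z. Huang, and Y. Wei. Provably adaptive sampling with uniform and remasking discrete diffusion models. arXiv:2608.23554, 2026.

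P. Lewis and G. Shedler. Simulation of nonhomogeneous Poisson processes by thinning. *Naval Res. Logist. Quart.*, 26, 1979.

M. Michel, S. Kapfer, and W. Krauth. Generalized event-chain Monte Carlo. *J. Chem. Phys.*, 140, 2014.

S. Wang and X. Zhang. Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482, 2026.

Z. Xun and E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

## A NOTATION AND WALKS ON FLOWS

Throughout, $d$ is large. The symbol $\lesssim$ hides a factor $\log^{O(1)}d$. A quantity is *negligible* if it is at most $d^{O(1)}e^{-\Lambda}+d^{O(L)}\varepsilon$, with absolute implied constants. At fixed $t$, expectations are over $(Y,X_t,K_t)$ and the fiber. Thus summing $MF$ over states and fibers gives $\mathbb EF$. We write $\mathsf H^2(p,p')=\sum(\sqrt p-\sqrt{p'})^2$.

We repeatedly use $dh\le B^2$, $1/\delta\le B$, and $\int_{t_0}^{t_1+1}dt/\delta=O(\log d)$. Outside a negligible event,
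$$|U|\le4B^2,\qquad|k-c|\le\Lambda B,\qquad|s|\le\Lambda r,\qquad q\le L.\tag{6}$$
The first bound gives $W\le4B^2/\delta$, so $r=O(\sqrt B)$. Every window used by the sampler then lies inside its read. The sampler aborts if $|U|>4B^2$ or a window leaves the read.

**Lemma 5 (Following a flow).** *Consider a conserved flow of finite total size on a countable network. Start a walk from the source measure, and leave each vertex in proportion to its outgoing flows, counting its sink as an edge. Then the expected number of crossings of each edge is at most its flow, and the exit measure is the sink measure. If the outgoing weights $J_e$ are replaced by weights $\widehat J_e\ge0$, the two walks can be coupled to differ on mass at most $2\sum_e|J_e-\widehat J_e|$.*

*Proof.* Let $\mu$ be the source measure, $\mathsf P$ the transition matrix between vertices, and $F$ the total flow through each vertex. Conservation gives $F=\mu+F\mathsf P$, hence $F\ge\sum_n\mu\mathsf P^n$. This bounds the crossings and shows that the walk terminates. The exit measure is at most the sink measure and has the same total mass, so they are equal. At a vertex with flow $F$, the two transition laws differ by at most $2\sum|J_e-\widehat J_e|/F$ in total variation. Multiply by the expected visits and sum. □

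By Lemma 5 and (4), the generator of the ideal process sends $P_t$ to the net inflow of (2), which is $-\partial_tP_t$. Its rates are bounded and its state space is finite. Started from $P_{t_1}$, it therefore has law $P_t$ at every time. Moreover, the expected number of times it crosses a class of edges is at most $h^{-1}\int dt$ times their total flow.

## B RECOVERING NEARBY WEIGHTS

**Lemma 6 (Local weights).** *Fix $x$ and radii $j,j+2,\dots,j+2n$. With $O(n^3)$ single evaluations one can compute a probability vector $\widehat w$ on these radii such that*
$$\sum_l\big|N(x,l)-Z\widehat w_l\big|\le d^{O(n)}\mathcal E,\qquad Z=\sum_lN(x,l).$$
*Here $\mathcal E$ is the largest value of $N\|\widehat e-e\|_\infty$ over points within distance $n$ of $x$ and radii in $[j,j+2n]$. For $n=1$, it suffices to know $\widehat e(x,j)$, $\widehat e(x,j+2)$ and $\widehat e(x^i,j+1)$ for one linking coordinate $i$.*

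*Proof.* Take two of the radii, $l<l'$. Since $\sum_i(\widehat e_i(x,l')-\widehat e_i(x,l))\ge2$, some coordinate $i$ links them. By (1),
$$N(x,l)(1-e_i(x,l))=N(x^i,l+1)e_i(x^i,l+1),$$
$$N(x,l')e_i(x,l')=N(x^i,l'-1)(1-e_i(x^i,l'-1)).$$
Replace $e$ by $\widehat e$. Each weight at $x$ is then a known multiple, at most $d^2$, of the corresponding weight at $x^i$, up to error $2d^2\mathcal E$. The new radii are closer by two. After at most $n$ repetitions they coincide, so both original weights are known multiples of one number, up to error $\mathcal E'=d^{O(n)}\mathcal E$. This gives $\gamma_{ll'}\in[0,1]$ with
$$|N(x,l)-\gamma_{ll'}(N(x,l)+N(x,l'))|\le\mathcal E'.$$

Choose a probability vector $\widehat w$ minimizing $\max_{l<l'}|\widehat w_l-\gamma_{ll'}(\widehat w_l+\widehat w_{l'})|$. If $Z>0$, the true vector $w=N(x,\cdot)/Z$ has value at most $\mathcal E'/Z$, and hence so does $\widehat w$. It follows that $|w_l\widehat w_{l'}-w_{l'}\widehat w_l|\le2\mathcal E'/Z$. Summing over $l'$ gives $|w_l-\widehat w_l|\le2n\mathcal E'/Z$. □

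The error is weighted by the true shell masses. False answers on empty shells therefore cause no error.

## C ACCURACY OF THE FROZEN RATES

Define
$$D_i(x)=\mathbb E\Big[\big(\sqrt{v_i(x,K_t)}-\sqrt{v_i(x)}\big)^2\,\Big|\,X_t=x\Big],\qquad D(t)=\sum_i\mathbb ED_i(X_t).$$

**Lemma 7 (The radius changes the means little).** $h\int_{t_0}^{t_1+1}D(t)\,dt\lesssim1$.

*Proof.* Given $Y$, the time reversal of the noising process flips coordinate $i$ at time $t'$ with rate $\Phi_{i,t'}$. This rate is $\ell_{t'}$ if $X_{t',i}=Y_i$, and $1/\ell_{t'}$ otherwise. It has mean one.

Fix $t$. For $t'\in[t-h,t]$ let $\mathcal G_{t'}$ be generated by $X_{[t',t]}$ and $K_t$. The rate given $\mathcal G_{t'}$ is $V_{i,t'}=\mathbb E[\Phi_{i,t'}\mid\mathcal G_{t'}]$. The rate given the path alone is $v_i(X_{t'})$. With $\psi(z)=z\log z$, put
$$\Psi^*(t')=\sum_i\mathbb E\psi(V_{i,t'}),\qquad\Psi(t')=\sum_i\mathbb E\psi(v_i(X_{t'}))\in[0,d\log d].$$
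For jump processes with bounded positive rates $V$ and $v$, the relative entropy of the path laws is $\mathbb E\int\sum_i(V_i\log(V_i/v_i)-V_i+v_i)$ (Brémaud, 1981). Hence
$$\int_{t-h}^t(\Psi^*-\Psi)\,dt'=\mathrm I(K_t;X_{[t-h,t]}\mid X_t)\le\log(d+1),$$
where $\mathrm I$ is mutual information. Each summand is at least $(\sqrt{V_i}-\sqrt{v_i})^2$, so $D(t)\le\Psi^*(t)-\Psi(t)$.

We have $\mathbb E|\Phi_{i,t}-\Phi_{i,t'}|=O(h/\delta)$. Indeed, coordinate $i$ flips with probability at most $h$. Without a flip, the change is $O(h)$ on a correct coordinate and $O(h/\delta^2)$ on an error, which has probability at most $\delta$. The function $\psi$ is convex, and it is $O(\log d)$ Lipschitz on the relevant range. Jensen's inequality gives $\Psi^*(t)\le\Psi^*(t')+O(dh\log d/\delta)$. Averaging over $t'$ yields
$$D(t)\le\frac{\log(d+1)}h+\frac1h\int_{t-h}^t(\Psi(t')-\Psi(t))\,dt'+O\Big(\frac{dh\log d}\delta\Big).$$
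The middle term integrates over $t$ to $O(hd\log d)$. Now use $dh^2\le1$. □

Define the residual
$$\mathcal R(x,k)=\sum_{i\in T}\Big(|\beta e_i(x,k)-u_i(x_i)|+\beta|e_i(x,k)-e_i(x)|\Big).$$

**Lemma 8 (Small residual).** $\int_{t_0}^{t_1}\mathbb E\mathcal R\,dt\lesssim B$.

*Proof.* Write $X=X_t$. For $i\in U$, consider three laws on $\{\pm1\}$:

- $\pi_i$, the law of $X_i$ given $X_{-i}$;
- $\eta_i$, the law of $X_i$ given $U$, $\tilde X$, and the coordinates $X_{i'}$ with $i'\in U$, $i'<i$;
- $\rho_i^\circ$, the law of $X_{t+\tau,i}$ given $X_{t+\tau,-i}$, evaluated at $\tilde X_{-i}$.

These laws and all $\rho_i^j$ have entries at least $\delta$.

*Step 1: one candidate is accurate.* Let $S_i(t)$ be the conditional entropy of $X_{t,i}$ given $X_{t,-i}$. Condition on $i\in U$. Then $\rho_i^\circ\ge(1-2h)\,\mathbb P(X_i=\cdot\mid\tilde X_{-i})$, so
$$\mathbb E\,\mathrm{KL}(\pi_i\|\eta_i)+\mathbb E\,\mathrm{KL}(\eta_i\|\rho_i^\circ)=\mathbb E\,\mathrm{KL}(\pi_i\|\rho_i^\circ)\le\frac{S_i(t+\tau)}{1-2h}-S_i(t).$$
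The right side integrates to $O(h\log d)$. Since $\mathsf H^2\le\mathrm{KL}$ and $\mathbb P(i\in U)=2h$,
$$\int\mathbb E\sum_{i\in U}\big[\mathsf H^2(\pi_i,\eta_i)+\mathsf H^2(\eta_i,\rho_i^\circ)\big]dt\lesssim1.\tag{7}$$

Let $\tilde K=\mathrm{Ham}(\tilde X,Y)$. By Hoeffding's inequality and (6), it is among the requested radii outside a negligible event. Given $i\in U$, the pair $(\tilde X,\tilde K)$ has density $(1+v_i(x,k))/2$ relative to $P_{t+\tau}$, with $v$ taken at time $t+\tau$. Two laws with odds $v,v'$ satisfy
$$\mathsf H^2\le\frac{2(\sqrt v-\sqrt{v'})^2}{(1+v)(1+v')}.$$
Thus $\mathbb E\sum_{i\in U}\mathsf H^2(\rho_i^\circ,\rho_i^{\tilde K})=O(hD(t+\tau))$, plus a negligible response error. Put $\mathcal H^j=\sum_{i\in U}\mathsf H^2(\eta_i,\rho_i^j)$. Lemma 7 and (7) give $\int\mathbb E\mathcal H^{\tilde K}dt\lesssim1$.

*Step 2: validation finds an accurate candidate.* Given $U$ and $\tilde X$, reveal in order the value $X_i$ of each $i\in U$ and whether it belongs to $T'$. Fix $j$. Put $z_i=\log(\eta_i(X_i)/\rho_i^j(X_i))$ and $Z^j=\sum_{i\in T'}z_i$. Conditionally on the past,
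$$\mathbb E\,e^{-1_{T'}(i)z_i/2}=1-\tfrac14\mathsf H^2(\eta_i,\rho_i^j),\qquad\mathbb E\,e^{1_{T'}(i)z_i/\Lambda}\le1+O\big(\mathsf H^2(\eta_i,\rho_i^j)\big).$$
The second bound holds because $|z_i|\le\Lambda$, which implies $\mathbb Ez_i=O(\Lambda\mathsf H^2)$ and $\mathbb Ez_i^2=O(\Lambda^2\mathsf H^2)$. Apply Markov's inequality to the two resulting supermartingales and take a union bound over $j\in\{0,\dots,d\}$. Outside a negligible event, every $j$ satisfies
$$\mathcal H^j\le2Z^j+4\Lambda,\qquad Z^j\le O(\Lambda\mathcal H^j)+\Lambda^2 .$$
The selected index $\hat\jmath$ has $Z^{\hat\jmath}\le Z^{\tilde K}$. Hence $\int\mathbb E\mathcal H^{\hat\jmath}dt\lesssim1$.

*Step 3: from laws to rates.* For laws $p,p'$ on $\{\pm1\}$ with entries at least $\delta$,
$$\mathbb E_{z\sim p}\Big|\frac1{p(z)}-\frac1{p'(z)}\Big|\le\frac{4\mathsf H}{\sqrt\delta}+\frac{\mathsf H^2}\delta\le3B\mathsf H^2+\frac2{B\delta}.\tag{8}$$
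By (3),
$$\mathcal R\le2\sum_T|v_i(X,K)-v_i(X)|+\sum_U\Big|\frac1{\pi_i(X_i)}-\frac1{\eta_i(X_i)}\Big|+\sum_U\Big|\frac1{\eta_i(X_i)}-\frac1{\rho_i(X_i)}\Big|.$$
Since $\mathbb Ev_i=1$, Cauchy–Schwarz bounds the mean of the first sum by $2h\sqrt{dD(t)}\le B(1+hD(t))$. The second sum is controlled by (7) and (8).

For a fixed candidate $j$, the terms of the third sum lie in $[0,1/\delta]$. With probability $1-e^{-\Lambda}$, their sum is at most twice the sum of their conditional means plus $\Lambda/\delta$. A union bound over $j$ and (8) bound it by $O(B\mathcal H^{\hat\jmath}+B/\delta)$. Integrate over $t$. □

## D BOUNDS FOR THE CLOCKS

**Lemma 9.** *Outside a set of states of negligible mass,*
$$|a|\le G_0,\qquad|g_0|\le G,\qquad|I-W|\le G,\qquad\Big|\sum_Tu_i(x_i)(1-e_i)-W\Big|\le G.$$
*On the remaining states, $|g|\le6G$ and the service rate is at most $3\sigma(W+G)$. Moreover, $\int\mathbb EG\,dt\lesssim B$.*

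*Proof.* Condition on $(Y,U,\tilde X)$ and fix a candidate $j$, with its rates $u_i$. The values $X_i$ and the assignments to $T$ or $T'$ are independent over $i\in U$. Put
$$w=\frac{1-\delta}2\sum_Uu_i(Y_i)\le\frac{2B^2}\delta,\qquad w'=\frac\delta2\sum_Uu_i(-Y_i)\le2B^2.$$
The two sums
$$\sum_Tu_i(Y_i)1_{X_i=Y_i},\qquad\ell^{-1}\sum_Tu_i(Y_i)1_{X_i\ne Y_i}$$
have mean $w$. The two sums
$$\sum_Tu_i(-Y_i)1_{X_i\ne Y_i},\qquad\ell\sum_Tu_i(-Y_i)1_{X_i=Y_i}$$
have mean $w'$. All four have terms at most $\delta^{-2}$ and variance $O((w+B^2)/\delta^2)$.

The expression defining $W$, before taking the positive part, has mean $w$ and terms at most $1/\delta$ in absolute value. Hoeffding's inequality gives $|W-w|=O(\sqrt\Lambda B/\delta)$, so $w\le W+O(\sqrt\Lambda B^2)$. Bernstein's inequality then puts all four sums within $O(\Lambda(B+\sqrt W)/\delta)=o(G)$ of their means. Each bound fails with probability $O(e^{-\Lambda})$, and a union bound covers the selected candidate. Multiplying a sum by $\chi_\pm=1+O(1/B)$ changes it by $o(G)$.

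Given $(X,K)$, the fiber is independent of $Y$. The quantities $g_0$, $I$, and $\sum_Tu_i(1-e_i)$ are therefore conditional means of combinations of these sums. They are polynomially bounded, so Markov's inequality transfers the estimates to them. The bound on $a$ follows from the last two sums with $u\equiv\beta$, whose variances are $O(B^2/\delta)$.

The first differences of $\phi_r$ are at most $2\phi_r/r$, and its second differences are at most $3\phi_r/r^2$. So (5) gives $|g|\le|g_0|+2|I-W|+3W/r^2\le6G$. The service bound follows from $\phi_r(s-1)\le3\phi_r(s)$.

Finally, $W\le\beta\sum_Te_i+\mathcal R+\Lambda^2B(B+\sqrt W)$ and $\mathbb E\beta\sum_Te_i\le B^2$. Thus $\mathbb EW\lesssim B^2+\mathbb E\mathcal R$. Using $\sqrt W\le B+W/B$ gives $\mathbb EG\lesssim B/\delta+\mathbb E\mathcal R$. Apply Lemma 8. □

## E ROUGH WINDOWS AND FAILED PROBES

Call $(x,k)$ *rough* if the values $P_t(x,k+2z)$, $|z|\le2\Lambda r$, are not all within a factor two of each other. Let $f(x,k)$ be the probability that a probe at $x$ fails to link $k-2$ and $k$. Both failures can be common, for example on a point mass. The next lemma shows that they are rare when bad flips are frequent.

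**Lemma 10.** $\int\mathbb E[W1_{\rm rough}]\,dt\lesssim B$ *and* $\int\mathbb E[Wf]\,dt\lesssim B$.

*Proof.* Let $\mu$ be the law of $K_t$ given $X_t=x$. A superscript denotes a shift, and we put $\mathcal F(x)=\mathsf H^2(\mu,\mu^{+2})$.

*Step 1: uncertain coordinates smooth the radius.* Fix $i$ with $0<e_i(x)<1$, and write $e=e_i(x)$ and $v=v_i(x)$. Let $\mu_0$ and $\mu_1$ be the laws of $K_t$ given also $Y_i=x_i$ and $Y_i\ne x_i$, respectively. Moving from $x$ to $x^i$ lowers the posterior probability of $\{Y_i=x_i\}$ by
$$\lambda_i=e(1-e)(\ell^{-1}-\ell)/v.$$
The law $\mu'(k)=\mu(k)v_i(x,k)/v$ satisfies $\mu-\mu'=\lambda_i(\mu_0-\mu_1)$. Both $\mu$ and $\mu'$ are at most $\mu_0+\mu_1$. Hence
$$D_i(x)=v\,\mathsf H^2(\mu,\mu')\ge\tfrac14v\lambda_i^2\,\mathsf H^2(\mu_0,\mu_1).$$
At $x^i$, the two conditional laws are $\mu_0^{+1}$ and $\mu_1^{-1}$, the number $\lambda_i$ is the same, and $v$ is inverted. Therefore
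$$D_i(x^i)\ge\tfrac1{4v}\lambda_i^2\,\mathsf H^2(\mu_0^{+2},\mu_1).$$
The triangle inequality gives $\sqrt{\mathcal F}\le2\mathsf H(\mu_0,\mu_1)+\mathsf H(\mu_0^{+2},\mu_1)$. Thus $v\lambda_i^2\mathcal F=O(D_i(x)+v^2D_i(x^i))$, which is trivial when $e\in\{0,1\}$. One factor $v$ changes the measure from $x$ to $x^i$, and the other is at most $1/\delta$. We obtain
$$\mathbb E\Big[\mathcal F\sum_Tv_i(X)\lambda_i^2\Big]=O(hD(t)/\delta).$$

Put $W_0=\beta\sum_Te_i(x)(1-e_i(x))\le\sum_Tv_i(x)\lambda_i$. The sum $\sum_Tv_i(X)$ is a conditional mean of $\sum_T\Phi_{i,t}$, so it is $O(B^2)$ outside a negligible event by Bernstein's inequality. Cauchy–Schwarz gives
$$\mathbb E[W_0^2\mathcal F]=O(B^2hD(t)/\delta)+\text{negligible}.\tag{9}$$

*Step 2: rough states.* Suppose $\mu$ varies by more than a factor two on $\{k+2z:|z|\le n\}$. Then $\mu(k)$ is at most $O(n)$ times the sum of $(\sqrt{\mu(j+2)}-\sqrt{\mu(j)})^2$ over that window. Summing over $k$ shows that such radii have mass $O(n^2\mathcal F)$.

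Lemma 9 gives $W\le W_0+\mathcal R+G$. So either $W\le2(\mathcal R+G)$, or $2G<W\le2W_0$. In the second case $r^2\le4\delta W_0/B$, and this bound depends only on $x$ and $T$. Up to negligible terms,
$$\mathbb E[W1_{\rm rough}]\lesssim\mathbb E[\mathcal R+G]+\frac\delta B\,\mathbb E[W_0^2\mathcal F].$$
Now use (9) and Lemmas 7–9.

*Step 3: probes.* If $i$ does not link $k-2$ and $k$, then
$$\omega_i\le\min(u_i,\beta-u_i)\le|\beta\widehat e_i(x,k)-u_i|+|\beta\widehat e_i(x,k-2)-u_i|+\beta d^{-2}.$$
Lemma 9 also gives $W\le\sum_T\omega_i+\mathcal R+G$. At a state that is not rough, $M(x,k)=O(M(x,k-2))$. Summing with weights $M$ gives
$$\mathbb E[Wf]=O\big(\mathbb E[\mathcal R+G+W1_{\rm rough}]\big)+\text{negligible}.\qquad\square$$

## F PROOF OF THEOREM 2

**Accuracy.** The starting pair is within $d^{-5}$ of $P_{t_1}$. Couple the sampler with the ideal process until their first different decision. Definition 1 gives
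$$\sum_{x,k}P_t(x,k)\|\widehat e(x,k)-e(x,k)\|_\infty\le\sqrt d\,\varepsilon .$$
In Lemma 6 with $n\le L$, each pair of a point and a radius contributes to at most $d^{O(L)}$ local errors. The known factors converting $N$ into $\Pi$ vary by at most $d^{O(L)}$ over the radii involved. So the total mass weighted error of all these computations is negligible. We apply this to each kind of decision.

1. At a hub, the outgoing flows are positively homogeneous and $d^{O(1)}$ Lipschitz in $(M,Me)$ at $(x,k)$ and $(x,k+2)$. For reversed corrections this follows from (1). Their total error is negligible, including at hubs on empty shells.
2. Resampling given both labels uses Lemma 6 with $n=L$. Truncation at $q\le L$ removes negligible mass.
3. When the window test passes, all products of consecutive estimated ratios lie in $[1/4,4]$. The errors in adjacent ratios are then amplified by at most $d^{O(1)}$. Truncation at $|s|\le\Lambda r$ removes negligible mass.
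4. The probabilities of starting a walk, serving, and exiting are $d^{O(1)}$ Lipschitz in $e(x,k)$. By Lemma 9, the rates omitted by the clocks carry negligible flow. By (6), so do aborts.

By Lemma 5, the probability of a different decision is negligible. With exact means, the final descent maps the channel law of radius $k$ to that of radius $k-1$, and so ends at $\nu$. Its response error is also negligible. Choose $A$, and then $C$, so that the two runs differ with probability at most $2d^{-5}$.

**Reads.** Count the request for frozen rates as a read. Reads arise from rings of the outer clock, coarse checks, and corrections. By Lemmas 5, 8 and 9, their expected number along the ideal run is
$$O\Big(h^{-1}\int(G_0+\mathbb EG+\mathbb E\mathcal R)\,dt\Big)\lesssim B^3 .$$
Each returns $O(\Lambda B)$ vectors and takes $O(1+\Lambda B/(b+1))$ requests.

**Other evaluations.** A hub entered other than by a slide costs $O(1)$ evaluations, which we charge to the preceding read. Slides from $(x,k)$ have flow at most $M(W+G)$. Each needs extra evaluations with probability $f(x,k)$. The probe does not affect which slides the ideal walk takes from a given hub. To make it independent of the radius drawn at a coarse check as well, the sampler repeats the read with a fresh probe when it exits the lane. This at most doubles the reads. Slides therefore cost $O(\mathbb E[G+Wf])$.

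A coarse check computes $O(\Lambda r)$ adjacent ratios, and $Gr\le W+G$. At rough states this costs $\lesssim\mathbb E[G+W1_{\rm rough}]$. At other states the masses $M$ in the window are comparable, and the cost is $\lesssim\mathbb E[G+Wf]$.

At a state that is not rough, the window test passes outside a negligible event, by Lemma 6. After a failed test the sampler performs the fine checks since the previous coarse check or lane entry. Their number is geometric, and is $\lesssim\sigma(W+G)/G$ outside a negligible event. Each costs $O(L^3)\lesssim1$ evaluations, as does the final resampling.

Multiplying by $h^{-1}$ and integrating, Lemma 10 bounds all these evaluations by
$$\lesssim\sigma h^{-1}\int\mathbb E[G+W1_{\rm rough}+Wf]\,dt\lesssim\sigma B^3 .$$
The final descent costs $\mathbb EK_{t_0}=d/B$. Therefore
$$\mathbb EQ\lesssim\frac{B^4}{b+1}+\sigma B^3,\qquad\mathbb ER\lesssim B^4+\sigma B^3 .$$

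Finally, stop the sampler after $d^3$ evaluations. Runs that depart from the ideal process then add $o(1)$ to both expectations. By Markov's inequality, the ideal run reaches this cap with probability $\lesssim d^{-2}$. The total variation error is at most $1/d$. Since $B^4=O(d)$ and $\sigma\le d^{1/4}$, the theorem follows. □

## G PROOF OF PROPOSITION 4

Let $y$ and $y'$ be at odd distance. No shell contains both. The exact responses for the target $p\delta_y+(1-p)\delta_{y'}$ are therefore the same for all $p\in(0,1)$. The cases $p=0.01$ and $p=0.99$ prove the first claim.

For the second, draw a sign with the law of $\prod_iY_i$ and an independent uniform $x$. Choose any $k$ for which $(-1)^k\prod_ix_i$ equals that sign. Repeat the following step $\lceil2d\log d\rceil$ times. Choose $i$ uniformly and move to $(x^i,k-1)$ with probability $\widehat e_i(x,k)$, and to $(x^i,k+1)$ otherwise.

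By (1), the exact version of this chain preserves the law $2^{-d}N(x,k)$ of a starting pair. The approximate chain started from that law stays within total variation $O(d^{3/2}\varepsilon\log d)$ of it. Couple that copy with ours, using the same sign, point, and coordinates. The two radii $k,k'$ have equal parity and their difference changes by at most two, so they cannot cross without meeting. Once they meet, we keep them together. Since $\sum_i\widehat e_i(x,k)=k$, each step multiplies $\mathbb E|k-k'|$ by $1-2/d$, whatever the responses are. The copies have therefore met with probability at least $1-d^{-3}$. □
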